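\documentclass{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sph}{\widehat{\mathbb{C}}}
\newcommand{\pol}{\mathbb{P}}
\newcommand{\calh}{\mathcal H}
\newcommand{\calc}{\mathcal C}
\newcommand{\cale}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The critical degree for interpolation with the polynomial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation with the polynomial kernel $(a+xy)^p$ at $N$ points of $[-1,1]$ is well defined for every degree $p\geq N-1$. It has been an open problem to decide which degrees and which points make it stable and convergent.

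We show that there is a sharp transition at $p=N/\kappa(a)$, and we compute $\kappa(a)$ for every $a>0$. For the standard kernel $(1+xy)^p$ the critical degree is $p\approx2.493\,N$. Below the transition there are points with Lebesgue constant at most $N$ on which the interpolants of every $C^1$ function converge. Above it, every sufficiently dense set of points has an exponentially large Lebesgue constant, and no choice of points gives convergence for all smooth functions.

Below the transition we also characterize the good points. Interpolation on points that fill the interval converges for all analytic functions if and only if the points follow one specific distribution, which is given by an obstacle problem. The Fekete points of the kernel and the $P$-greedy points follow it. The Chebyshev points do not, and they suffer from the Runge phenomenon as soon as $p\geq(1+\eps)N$. For Fekete points we prove that a sharp transition occurs in every dimension.
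\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel methods depend on parameters, and a large part of their theory is concerned with how these should be adapted to the amount of data. For the polynomial kernels, which are among the most common in machine learning, this question cannot be avoided. They have finite rank, so their degree has to grow with the number of points that one wants to interpolate.

The study of these kernels as a tool for interpolation was started by Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin \cite{Elefante2022}, who described the unisolvent sets and the native spaces and gave a stable algorithm. They left open how the degree should be chosen to obtain stability and convergence, and which points should be used. These two problems are the subject of the present paper.

Let $\Omega\subset\R^d$ be compact, $a>0$ and $p\in\N$. Since a constant factor does not change the interpolants, we write the kernel as
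\begin{equation*}
k(x,y):=\left(1+\langle x,y\rangle/a\right)^p .
\end{equation*}
A set $X\subset\Omega$ of $N$ points is unisolvent if the kernel matrix $A_X:=(k(x,y))_{x,y\in X}$ is invertible. In this case $I_Xf$ denotes the linear combination of the functions $k(\cdot,x)$, $x\in X$, which agrees with $f$ on $X$. We write $\|\cdot\|_\Omega$ for the maximum norm, $\Lambda_X$ for the Lebesgue constant, i.e., the norm of $I_X$ on $C(\Omega)$, and $h_X:=\max_{y\in\Omega}\min_{x\in X}|x-y|$ for the fill distance. Two standard ways to select the points are the following (see \cite{DeMarchi2005,Karvonen2021}).

\begin{definition}[Fekete and $P$-greedy points]
A set $X$ of $N$ points is a set of Fekete points if it maximizes $\det A_X$ among the subsets of $\Omega$ with $N$ points. It is a set of $P$-greedy points if it is built by adding one point at a time, each of which maximizes the determinant of the enlarged kernel matrix.
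\end{definition}

On $\Omega=[-1,1]$ every set is unisolvent when $p\geq N-1$. The choice $p=N-1$ gives polynomial interpolation, and a larger $p$ gives an overparameterized model. There are reasons to hope that the additional degrees are harmless or even useful. On Chebyshev points, suitably chosen interpolating polynomials of degree $(1+\eps)N$ converge for all continuous functions \cite{Erdos1989}. Moreover, in the experiments of \cite{Elefante2022} the growth of $\Lambda_X$ appears not to depend on $a$ or $p$.

We prove that there is instead a precise limit to overparameterization. Stable and convergent interpolation is possible if $N\geq(\kappa(a)+\eps)p$, and it is impossible for every choice of the points if $N\leq(\kappa(a)-\eps)p$ (Theorem~\ref{thm:main}). To give the constant, let $\sigma(\beta):=\frac2\pi\int_0^\beta\frac{\vartheta}{\sin\vartheta}\,d\vartheta$ and $a_0:=e^{-\sigma(\pi/2)}\approx0.3115$. Then $\kappa(a)$ is described in terms of a parameter $\beta\in(0,\pi/2]$ by
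\begin{equation}\label{eq:kappa}
\begin{aligned}
a&=e^{-\sigma(\beta)}\cot(\beta/2), &\qquad \kappa(a)&=\frac\beta\pi+\frac{\beta^2}{\pi^2}, &\qquad&\text{if } a\geq a_0,\\
a&=e^{-\sigma(\beta)}\tan(\beta/2), & \kappa(a)&=1-\frac\beta\pi+\frac{\beta^2}{\pi^2}, &&\text{if } a\leq a_0.
\end{aligned}
\end{equation}
For $a=1,5,10$ the critical value of $p/N$ is approximately $2.493$, $8.83$ and $16.70$. When $N/p$ tends to a limit in $(\kappa(a),1)$ we furthermore determine all the dense families of points that give convergence for analytic functions (Theorem~\ref{thm:kw}). This is the analogue of the theorem of Kalm\'ar and Walsh for polynomial interpolation \cite{Walsh1969}, with a new measure in place of the arcsine distribution.

The closest earlier results concern other kernels. Platte and Driscoll \cite{Platte2005} developed a potential theory for Gaussian interpolation with equally spaced centers, where a change of variable reduces the problem to polynomials. No such reduction is available here, because the centers are the arbitrary interpolation points. Bos and De Marchi \cite{Bos2011} and Yarotsky \cite{Yarotsky2013} treated arbitrary points for a fixed exponential or Gaussian kernel by means of an integral over the unitary group, and we borrow this idea. The impossibility theorem of \cite{Platte2011} applies to all methods on equally spaced points, while ours applies to one method on all points. Wein and Wojtowytsch \cite{Wein2026} recently studied minimum norm polynomial interpolation for other coefficient norms, mainly when the degree tends to infinity on fixed points. To the best of our knowledge, no sharp condition on the degree or on the points was known for the stability or convergence of the polynomial kernels.

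After collecting some tools in Section~\ref{sec:background}, we show in Section~\ref{sec:fekete} that Fekete points undergo a sharp transition in any dimension. In Section~\ref{sec:kappa} we compute its location on the interval. Section~\ref{sec:all} deals with arbitrary points and contains the two main theorems. Some remaining questions are listed in Section~\ref{sec:conclusions}.

\section{Background on the polynomial kernels and on potential theory}\label{sec:background}
Throughout the paper $a>0$ is fixed, and $\Omega\subset\R^d$ is a compact convex set with nonempty interior which contains the origin. The dependence on $p$ is mostly omitted from the notation, and $C$ denotes constants independent of $p$.

\subsection{Native space, power function and eigenvalues}
Let $\pol_p$ be the space of polynomials in $d$ variables of degree at most $p$, with complex coefficients, and let $M:=\dim\pol_p$. The native space $\calh$ of $k$ is $\pol_p$ with the norm (see \cite{Elefante2022})
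\begin{equation}\label{eq:norm}
\Big\|\sum_\alpha q_\alpha x^\alpha\Big\|_\calh^2=\sum_\alpha\frac{\alpha!\,(p-|\alpha|)!}{p!}\,a^{|\alpha|}|q_\alpha|^2 .
\end{equation}
For a function $\psi$ on $\C^d$ we write $\|q\|_\psi:=\sup_{\C^d}|q|e^{-p\psi}$. The weight associated with the kernel is
\begin{equation*}
\phi(z):=\tfrac12\log\left(1+|z|^2/a\right),\qquad z\in\C^d .
\end{equation*}
Denoting by $L_2$ the space of square integrable functions for the normalized Lebesgue measure on $\Omega$, we have
\begin{equation}\label{eq:equiv}
\|q\|_\phi\leq\|q\|_\calh\leq M^{1/2}\|q\|_\phi,\qquad\|q\|_{L_2}\leq\|q\|_\Omega\leq Cp^d\|q\|_{L_2},\qquad q\in\pol_p .
\end{equation}
The first inequality is Cauchy--Schwarz. The second holds because, by the beta integral, $\|q\|_\calh^2/M$ is the mean of $|q|^2e^{-2p\phi}$ for the probability density on $\C^d$ proportional to $e^{-2(d+1)\phi}$. The last one follows from Markov's inequality on convex bodies \cite{Wilhelmsen1974}.

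For a unisolvent set $X$, the subspace of $\calh$ of the polynomials vanishing on $X$ has reproducing kernel
\begin{equation}\label{eq:residual}
R_X(x,y)=k(x,y)-\big(I_Xk(\cdot,y)\big)(x)=\frac{\det\big(k(\xi,\zeta)\big)_{\xi\in(X,x),\,\zeta\in(X,y)}}{\det A_X}.
\end{equation}
The power function is $P_X(x):=R_X(x,x)^{1/2}$, and $|q-I_Xq|\leq P_X\|q\|_\calh$ for all $q\in\pol_p$ (see \cite{Wendland2005}).

Let $k(x,y)=\sum_{j=1}^M\lambda_je_j(x)e_j(y)$ be the Mercer expansion, with $e_j$ orthonormal in $L_2$ and $\lambda_1\geq\dots\geq\lambda_M>0$, and set $\lambda_{M+1}:=0$. The next lemma compares the power function with these eigenvalues. Its arguments are those of the maximal volume principle \cite{Goreinov2001} and of the analysis of greedy algorithms \cite{DeVore2013,Santin2017}.

\begin{lemma}\label{lem:widths}
There is $L=L(p)$ with $1\leq L\leq Cp^{4d}$ such that the following holds for every unisolvent set $X$ of $N$ points.
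\begin{enumerate}[(i)]
\item $\|P_X\|_\Omega^2\geq\lambda_{N+1}$.
\item For Fekete points, $\Lambda_X\leq N$ and $\|P_X\|_\Omega^2\leq(N+1)L\lambda_{N+1}$.
\item For $P$-greedy points, $\|P_X\|_\Omega^2\leq L^{N/r}\lambda_{N-r+1}$ for $1\leq r\leq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel $k-R_X$ has rank $N$. Hence $\lambda_{N+1}$ is at most the trace of the positive integral operator with kernel $R_X$, which is $\|P_X\|_{L_2}^2$. This gives (i). In the same way, the $j$-th largest eigenvalue of the kernel matrix of a set $Y$ of at most $M$ points is bounded by $\sum_{i\geq j}\lambda_i\sum_{y\in Y}e_i(y)^2$. By \eqref{eq:equiv} this is at most $L\lambda_j$, with $L$ as in the statement.

For (ii), Cramer's rule and the Cauchy--Schwarz inequality for Gram determinants show that the square of the Lagrange function of $x_j\in X$ at $x$ is at most $\det A_{X'}/\det A_X\leq1$, where $X'$ is $X$ with $x_j$ replaced by $x$. Thus $\Lambda_X\leq N$. If $P_X(x)>0$, the matrix $A:=A_{X\cup\{x\}}$ has determinant $P_X(x)^2\det A_X$. By maximality each diagonal entry of $A^{-1}$ is at most $P_X(x)^{-2}$. Taking the trace we get $P_X(x)^2\leq(N+1)\lambda_{\min}(A)\leq(N+1)L\lambda_{N+1}$.

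For (iii), let $\pi_n$ be the squared maximum of the power function of the first $n$ points. This sequence is nonincreasing, and $\prod_{n=0}^{N-1}\pi_n=\det A_X\leq L^N\prod_{n=0}^{N-1}\lambda_{n+1}$. All the ratios $\pi_n/\lambda_{n+1}$ are at least one by (i), so one of the last $r$ of them is at most $L^{N/r}$.
\end{proof}

\subsection{Extremal functions}\label{sec:extremal}
Let $V$ be the extremal function of $\Omega$, i.e., the supremum of the plurisubharmonic (psh) functions $v$ on $\C^d$ such that $v-\phi$ is bounded above and $v\leq0$ on $\Omega$. It is continuous, psh and nonnegative, it vanishes exactly on $\Omega$, and $V-\phi$ is bounded. A polynomial of degree $n$ satisfies $|q|\leq e^{nV}\|q\|_\Omega$ (see \cite{Klimek1991}). For $\Omega=[-1,1]$ we have $V(z)=\log|z+\sqrt{z^2-1}|$.

Let now $\psi$ be continuous and equal to $\phi$ outside a compact set, and let $u_\psi$ be the largest psh function below $\psi$. Its normalized Monge--Amp\`ere measure $\mu_\psi:=(dd^cu_\psi)^d$ is a probability measure which does not charge pluripolar sets. For $d=1$ it is the Riesz measure of $u_\psi$. We use the following results of Berman and Boucksom \cite[Proposition 1.10, Corollary 1.5, Theorems A and B]{Berman2010}.
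\begin{enumerate}[(B1)]
\item The measure $\mu_\psi$ is carried by $\{u_\psi=\psi\}$. If $v$ is psh, $v-\phi$ is bounded above, and $v\leq u_\psi$ holds $\mu_\psi$-almost everywhere, then $v\leq u_\psi$ everywhere.
\item The limit
\begin{equation*}
\cale(\psi):=\lim_{p\to\infty}\frac1{2pM}\log\frac{\operatorname{vol}\{q\in\pol_p:\|q\|_\psi\leq1\}}{\operatorname{vol}\{q\in\pol_p:\|q\|_\phi\leq1\}}
\end{equation*}
exists, and $\frac{d}{dh}\cale(\psi+h\chi)|_{h=0}=\int\chi\,d\mu_\psi$ for every continuous $\chi$ with compact support.
\end{enumerate}

\section{A critical ratio for Fekete points}\label{sec:fekete}
For $s\in\R$ we consider the obstacle problem
\begin{equation}\label{eq:obstacle}
u_s:=\sup\left\{v\text{ psh on }\C^d:\ v\leq\phi\text{ on }\C^d,\ \ v\leq s\text{ on }\Omega\right\}.
\end{equation}
Every competitor satisfies $v\leq s+V$, and thus $u_s=u_{\psi_s}$ for the weight $\psi_s:=\min(\phi,s+2V)$. We write $\mu_s:=\mu_{\psi_s}$. Outside $\Omega$ we have $u_s<s+2V$, so (B1) gives
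\begin{equation}\label{eq:carrier}
u_s=\phi<s+2V\qquad\mu_s\text{-almost everywhere on }\C^d\setminus\Omega .
\end{equation}
We define
\begin{equation*}
\tau(s):=\mu_s(\Omega\cap\{\phi\geq s\}),\qquad\kappa(a,\Omega):=\tau(0),
\end{equation*}
and observe that $\tau(s)=\mu_s(\Omega)$ for $s\leq0$.

The function $\tau$ counts the eigenvalues of the kernel on the exponential scale. Limit laws of this kind are known in great generality \cite{Chen2015,Finski2025}. We include a derivation from (B2) because we need the form of the limit and its continuity.

\begin{proposition}\label{prop:count}
The limit $\Phi(s):=\lim_{p\to\infty}\frac1{2pM}\sum_j\log(1+e^{-2ps}\lambda_j)$ exists and $\Phi'=-\tau$. The function $\tau$ is continuous and nonincreasing, and
\begin{equation}\label{eq:count}
\lim_{p\to\infty}\frac1M\#\{j:\lambda_j\geq e^{2ps}\}=\tau(s),\qquad s\in\R .
\end{equation}
Moreover $\tau(s)=1$ for all sufficiently negative $s$, and $0<\kappa(a,\Omega)<1$.
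\end{proposition}
\begin{proof}
We have $\|q\|_{\psi_s}=\max(\|q\|_\phi,e^{-ps}\|q\|_\Omega)$. By \eqref{eq:equiv} this is within a polynomial factor of the Hilbert norm $(\|q\|_\calh^2+e^{-2ps}\|q\|_{L_2}^2)^{1/2}$. In the $\calh$-orthonormal basis $\sqrt{\lambda_j}e_j$ the latter has Gram matrix $\diag(1+e^{-2ps}\lambda_j)$. Comparing volumes, we obtain $\Phi(s)=-\cale(\psi_s)$.

Let $\chi_1,\chi_2$ be continuous functions with compact support and values in $[0,1]$, such that $\chi_1$ is supported in $\{s+2V<\phi\}$ and $\chi_2=1$ in a neighborhood of $\{s+2V\leq\phi\}$. For small $|h|$ we have $\chi_1\leq(\psi_{s+h}-\psi_s)/h\leq\chi_2$. Since $\cale$ is nondecreasing, (B2) shows that all the limit points of $(\cale(\psi_{s+h})-\cale(\psi_s))/h$ as $h\to0$ lie between $\int\chi_1d\mu_s$ and $\int\chi_2d\mu_s$. They therefore lie between $\mu_s(\{s+2V<\phi\})$ and $\mu_s(\{s+2V\leq\phi\})$. Both numbers equal $\tau(s)$, by \eqref{eq:carrier} and because $\Omega\cap\{\phi=s\}$ lies in a complex quadric and is thus pluripolar. This proves $\Phi'=-\tau$.

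The function $\Phi$ is also the limit of the convex functions $s\mapsto\frac1M\sum_j(\frac1{2p}\log\lambda_j-s)_+$. Since it is differentiable, its derivative is continuous, nondecreasing, and equal to the limit of their one-sided derivatives. This gives \eqref{eq:count}.

If $s$ is so negative that $s+V<\phi$ everywhere, then $\tau(s)=1$ by \eqref{eq:carrier}. If $\tau(0)=0$, then \eqref{eq:carrier} and (B1) give $\phi\leq u_0$, which is false on $\Omega\setminus\{0\}$. If $\tau(0)=1$, then $u_0=0=V$ holds $\mu_0$-almost everywhere, so $V\leq u_0\leq\phi$. This is false near the origin, because $V(iy,0,\dots,0)\geq\operatorname{arsinh}(y/R)$ for $y>0$ when $\Omega\subset[-R,R]^d$.
\end{proof}

The level $s=0$ is special because the polynomials of low degree have native space norm $e^{o(p)}$. We denote by $E_n(f)$ the error of best uniform approximation of $f$ on $\Omega$ by polynomials of degree at most $n$.

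\begin{theorem}\label{thm:fekete}
Let $d\geq1$ and $\kappa:=\kappa(a,\Omega)$. For each $\eps>0$ there is $\delta>0$ such that the following holds for $p\geq1/\delta$.
\begin{enumerate}[(i)]
\item If $(\kappa+\eps)M\leq N\leq M$, every set $X$ of $N$ Fekete points satisfies $\Lambda_X\leq N$ and
\begin{equation}\label{eq:error}
\|f-I_Xf\|_\Omega\leq(N+1)E_{\lfloor\delta p\rfloor}(f)+e^{-\delta p}\|f\|_\Omega,\qquad f\in C(\Omega).
\end{equation}
\item If $N\leq(\kappa-\eps)M$, no set of $N$ Fekete or $P$-greedy points meets the ball $\{|x|<\delta\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), choose $s<0$ with $\tau(s)<\kappa+\eps$. For large $p$, \eqref{eq:count} gives $\lambda_{N+1}<e^{2ps}$, and so $\|P_X\|_\Omega\leq e^{ps/2}$ by Lemma~\ref{lem:widths}. Let $q$ be a best approximant of $f$ of degree $n\leq p$. From \eqref{eq:norm} we get
\begin{equation*}
\|q\|_\calh\leq\Big(\sum_\alpha a^{|\alpha|}|q_\alpha|^2\Big)^{1/2}\leq\max_{|z_1|=\dots=|z_d|=\sqrt a}|q(z)|\leq C^n\|q\|_\Omega\leq2C^n\|f\|_\Omega .
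\end{equation*}
Therefore $\|f-I_Xf\|_\Omega\leq(1+\Lambda_X)E_n(f)+2C^ne^{ps/2}\|f\|_\Omega$, and it suffices to take $n=\lfloor\delta p\rfloor$ with $\delta$ small.

For (ii), choose $s>0$ with $\tau(s)>\kappa-\eps$, so that $\lambda_N\geq e^{2ps}$ for large $p$. In both constructions each $x\in X$ maximizes the power function of a set $Y$ of fewer than $N$ points. Hence $e^{2p\phi(x)}=k(x,x)\geq P_Y(x)^2\geq\lambda_N$, i.e., $\phi(x)\geq s$.
\end{proof}

\section{Computation of the critical ratio on the interval}\label{sec:kappa}
From now on $\Omega=[-1,1]$, $M=p+1$ and $\kappa(a):=\kappa(a,\Omega)$. We compute $\kappa(a)$ by expanding the determinant that defines $\Phi$ in the monomial basis. This leads to a variational problem of the type that Lax and Levermore \cite{Lax1983} met in the small dispersion limit of the Korteweg--de Vries equation, and the form of its solution is modeled on theirs.

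For $\xi\in(0,1)$ let $H(\xi):=-\xi\log\xi-(1-\xi)\log(1-\xi)$ and $Q(\xi):=H(\xi)-\xi\log a$, and define
\begin{equation*}
G\rho(\xi):=\int_0^1\log\frac{\xi+\zeta}{|\xi-\zeta|}\,\rho(\zeta)\,d\zeta,\qquad J_s(\rho):=\int_0^1(Q-2s)\rho-\frac12\int_0^1\rho\,G\rho .
\end{equation*}
The operator $G$ is compact on $L_2(0,1)$. It is positive, since its kernel is the Green function of the right half-plane.

\begin{lemma}\label{lem:variational}
For all $s\in\R$ we have $2\Phi(s)=\max\{J_s(\rho):0\leq\rho\leq1\}$.
\end{lemma}
\begin{proof}
The $\lambda_j$ are the eigenvalues of the product of $\diag\big(\binom pja^{-j}\big)_{j=0}^p$ and of the moment matrix, whose entry $(j,l)$ is $1/(j+l+1)$ if $j+l$ is even and zero otherwise. We expand in principal minors and use Cauchy's determinant. This gives $\prod_j(1+e^{-2ps}\lambda_j)=Z_0Z_1$, where
\begin{equation*}
Z_i:=\sum_S\ \prod_{j\in S}\binom pj\frac{a^{-j}e^{-2ps}}{2j+1}\prod_{j,l\in S,\ j\neq l}\frac{|j-l|}{j+l+1}
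\end{equation*}
and $S$ runs over the sets of integers in $[0,p]$ congruent to $i$ modulo $2$.

Let $\rho_S$ be the indicator function of the union of the cells $[j/p,(j+2)/p)$, $j\in S$, restricted to $[0,1]$. By Stirling's formula $\log\big(\binom pja^{-j}\big)=pQ(j/p)+O(\log p)$. For $j\neq l$, the number $\log\frac{j+l+1}{|j-l|}$ differs by $O(1/|j-l|)$ from the mean of the kernel of $G$ over the product of the two cells. The diagonal terms and the last cell contribute $O(p\log p)$ in total. Hence the logarithm of the term of index $S$ is $\frac{p^2}2J_s(\rho_S)+O(p\log p)$, uniformly in $S$.

There are at most $2^{p+1}$ terms, and they are positive, so $\log Z_i=\frac{p^2}2\max_SJ_s(\rho_S)+o(p^2)$. Finally, $J_s$ is weakly continuous on the weakly compact set $\{0\leq\rho\leq1\}$, and each element of this set is a weak limit of functions $\rho_S$ as $p\to\infty$, for either parity.
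\end{proof}

\begin{theorem}\label{thm:kappa}
For every $a>0$ the constant $\kappa(a)$ is given by \eqref{eq:kappa}.
\end{theorem}
\begin{proof}
If $\rho^*$ maximizes $J_0$, then Lemma~\ref{lem:variational} gives $\Phi(s)\geq\Phi(0)-s\int\rho^*$ for all $s$, and so $\kappa(a)=-\Phi'(0)=\int\rho^*$. Since $G$ is positive, a function $0\leq\rho^*\leq1$ is a maximizer provided that
\begin{equation}\label{eq:kkt}
\rho^*=0\ \text{ where }G\rho^*>Q,\qquad\rho^*=1\ \text{ where }G\rho^*<Q .
\end{equation}
We build it by superposition. For $0<r\leq1$ let $\rho_r(\xi):=\xi/(\pi\sqrt{r^2-\xi^2})$ if $\xi<r$, and $\rho_r(\xi):=0$ otherwise. Then $\int\rho_r=r/\pi$, and a classical integral gives
\begin{equation}\label{eq:block}
G\rho_r(\xi)=-\frac1\pi\int_{-r}^r\frac{\zeta\log|\xi-\zeta|}{\sqrt{r^2-\zeta^2}}\,d\zeta=\xi-\sqrt{(\xi^2-r^2)_+}.
\end{equation}
For $\beta\in(0,\pi/2]$ set
\begin{equation*}
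b_\pm(\beta):=\pm\log\cot(\beta/2)-\sigma(\beta),\qquad\text{so that}\qquad b_\pm'(\beta)=\mp\frac{1\pm2\beta/\pi}{\sin\beta}.
\end{equation*}
The function $b_+$ decreases from $+\infty$ to $\log a_0$, while $b_-$ increases from $-\infty$ to $\log a_0$. We can thus define $\gamma:\R\to(0,1]$ by $\gamma(b_\pm(\beta)):=\sin\beta$, and we put
\begin{equation*}
\rho^*:=\int_{\log a}^\infty\rho_{\gamma(b)}\,db .
\end{equation*}

Fix $\xi=\sin\theta$ with $0<\theta<\pi/2$. We have $\gamma(b)>\xi$ exactly for $b_-(\theta)<b<b_+(\theta)$. Since $|b_+'|+|b_-'|=2/\sin\beta$, the substitution $r=\sin\beta$ gives
\begin{equation}\label{eq:one}
\int_\R\rho_{\gamma(b)}(\xi)\,db=\frac2\pi\int_\xi^1\frac{\xi\,dr}{r\sqrt{(r^2-\xi^2)(1-r^2)}}=1 .
\end{equation}
It follows that $0\leq\rho^*\leq1$, that $\rho^*(\xi)=0$ if $\log a\geq b_+(\theta)$, and that $\rho^*(\xi)=1$ if $\log a\leq b_-(\theta)$.

Next let $W(b):=G\rho_{\gamma(b)}(\xi)$. Then $G\rho^*(\xi)-Q(\xi)=D(\log a)$, where $D(b):=\int_b^\infty W+\xi b-H(\xi)$. By \eqref{eq:block} we have $D'(b)=\sqrt{(\xi^2-\gamma(b)^2)_+}$, so $D$ is nondecreasing, and constant on $[b_-(\theta),b_+(\theta)]$. Therefore \eqref{eq:kkt} holds if this constant is zero.

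To evaluate it we use \eqref{eq:one} and $W=\xi$ on $[b_-(\theta),b_+(\theta)]$, which give
\begin{equation*}
\tfrac12G1(\xi)=\tfrac12\int_\R W=\int_0^\theta\frac{\xi-\sqrt{\xi^2-\sin^2\beta}}{\sin\beta}\,d\beta+\xi\log\cot(\theta/2).
\end{equation*}
Substituting $b=b_+(\beta)$ in the integral that defines $D$, we obtain
\begin{equation}\label{eq:D}
D(b_+(\theta))=\tfrac12G1(\xi)-H(\xi)-\frac2\pi\int_0^\theta\sqrt{\xi^2-\sin^2\beta}\,\frac{\beta}{\sin\beta}\,d\beta .
\end{equation}
Direct integration gives $G1(\xi)=(1+\xi)\log(1+\xi)-(1-\xi)\log(1-\xi)-2\xi\log\xi$, and hence
\begin{equation*}
\tfrac12G1(\xi)-H(\xi)=\tfrac12\big[(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)\big]=\sum_{n\geq0}\frac{\xi^{2n+2}}{(2n+1)(2n+2)} .
\end{equation*}
The term subtracted in \eqref{eq:D} has the same expansion, as is seen by putting $r=\sin\beta$ and using
\begin{equation*}
\frac{\arcsin r}{r\sqrt{1-r^2}}=\sum_{n\geq0}\frac{(2n)!!}{(2n+1)!!}\,r^{2n},\qquad\frac2\pi\int_0^\xi r^{2n}\sqrt{\xi^2-r^2}\,dr=\frac{(2n-1)!!}{(2n+2)!!}\,\xi^{2n+2}.
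\end{equation*}
Thus $\rho^*$ is a maximizer, and $\kappa(a)=\frac1\pi\int_{\log a}^\infty\gamma$.

If $\log a=b_+(\beta)$, this equals $\frac1\pi\int_0^\beta(1+2\vartheta/\pi)\,d\vartheta$. If $\log a=b_-(\beta)$, it equals $1-\frac1\pi\int_0^\beta(1-2\vartheta/\pi)\,d\vartheta$, because $\frac1\pi\int_\R\gamma=1$ by \eqref{eq:one}. These are the two cases of \eqref{eq:kappa}.
\end{proof}

\begin{remark}
Expanding \eqref{eq:kappa} for small $\beta$ gives $1/\kappa(a)=\frac\pi2a+1+O(1/a)$ as $a\to\infty$. By scaling, the constant for the interval $[-R,R]$ is $\kappa(a/R^2)$.
\end{remark}

\section{Stability and convergence for arbitrary points}\label{sec:all}
Theorem~\ref{thm:fekete} shows that, when the degree is too large, Fekete points leave a hole at the origin. We now prove that on the interval the hole cannot be filled without losing stability.

We consider sequences of sets $X_p\subset\Omega$, where $p$ runs through an infinite subset of $\N$. We say that $X_p$ has \emph{distribution} $\nu$ if $\frac1p\sum_{x\in X_p}\delta_x\to\nu$ weakly. The mass of $\nu$ is then $t=\lim|X_p|/p$.

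We need the following standard facts (see \cite{Hormander1994,Ransford1995,Saff1997}). An interval is always compact and of positive length.
\begin{enumerate}[(F1)]
\item A sequence of subharmonic functions on $\C$ which is locally uniformly bounded above has a subsequence that either tends to $-\infty$ locally uniformly, or converges in $L^1_{loc}$ to a subharmonic function. If subharmonic functions $v_p$ converge in $L^1_{loc}$ to a subharmonic $v$, then $\limsup\max_K(v_p+\chi)\leq\max_K(v+\chi)$ for $K$ compact and $\chi$ continuous. For an interval $J$ we even have $\max_Jv_p\to\max_Jv$. Indeed, along any subsequence $\limsup v_p=v$ outside a polar set, and $J$ minus a polar set is not thin at any point of $J$.
\item If $v\leq\phi$ is subharmonic, its Riesz measure has mass at most one. We complete it by an atom at infinity to a probability measure $\Delta v$ on the sphere $\sph$. Then $v-\phi=c+\int\log[\,\cdot\,,\zeta]\,d\Delta v(\zeta)$ for a constant $c$, where $[z,\zeta]:=a^{-1/2}|z-\zeta|e^{-\phi(z)-\phi(\zeta)}$ is the chordal distance. This extends $v-\phi$ to an upper semicontinuous function on $\sph$. It is continuous off the support of $\Delta v$, and at every point where its restriction to the support is finite and continuous.
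\end{enumerate}
Local arguments at infinity are understood in the coordinate $1/z$, with $v-\log|z|$ in place of $v$.

\subsection{Asymptotics of the power function}
Let $\nu$ be a positive measure on $\Omega$ of mass $t\in[0,1)$, and let $U(z):=\int\log|z-x|\,d\nu(x)$. We define
\begin{equation*}
w:=\sup\{v\text{ subharmonic on }\C:\ v+U\leq\phi\},\qquad u:=w+U,\qquad\calc:=\{z\in\sph:(u-\phi)(z)=0\}.
\end{equation*}
The family in the definition of $w$ contains a constant, and it is locally uniformly bounded above by the sub-mean value inequality. The upper semicontinuous regularization of $w$ satisfies the constraint almost everywhere, hence everywhere. So $w$ is subharmonic and bounded below, and the contact set $\calc$ is closed.

If $z_0\notin\calc$, there are constants such that $w<c_1$, $U<c_2$ and $c_1+c_2<\phi$ on a small closed disc around $z_0$. The Poisson modification of $w$ in this disc is again in the family, so $w$ is harmonic there. At infinity the same argument applies to $w-(1-t)\log|z|$. Consequently
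\begin{equation}\label{eq:eta}
\Delta u=\nu+\eta,\qquad\text{where $\eta\geq0$ has mass $1-t$ and is supported on $\calc$.}
\end{equation}
In particular $\calc\neq\emptyset$, and $u-\phi$ is continuous on $\sph\setminus\Omega$ by (F2).

For a set $Y\subset\Omega$ with $m:=p-|Y|\geq0$ we write $\omega_Y(x):=\prod_{y\in Y}(x-y)$ and
\begin{equation*}
R_Y(x,y)=\omega_Y(x)\,\omega_Y(y)\,B_Y(x,y).
\end{equation*}
Thus $B_Y$ is the reproducing kernel of $\pol_m$ with the norm $\|\omega_Yq\|_\calh$.

\begin{lemma}\label{lem:power}
Let $Y=Y_p$ have distribution $\nu$, of mass $t<1$.
\begin{enumerate}[(i)]
\item There are $g_p\in\pol_p$ vanishing on $Y$ such that $\|g_p\|_\calh\leq e^{o(p)}$, and $\frac1p\log|g_p|\to u$ both in $L^1_{loc}$ and locally uniformly on $\C\setminus(\Omega\cup\calc)$.
\item For every interval $J\subset\R$ we have $\frac1p\log\max_JP_Y\to\max_Ju$ and $\frac1{2p}\log\max_{x\in J}B_Y(x,x)\to\max_Jw$.
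\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\zeta_1,\dots,\zeta_m\in\calc$, depending on $p$, with $\frac1p\sum_i\delta_{\zeta_i}\to\eta$. With the constant $c$ that (F2) assigns to $u$, let $g_p\in\pol_p$ be such that
\begin{equation*}
\frac1p\log|g_p|-\phi=c+\frac1p\sum_{y\in Y}\log[\,\cdot\,,y]+\frac1p\sum_{i=1}^m\log[\,\cdot\,,\zeta_i].
\end{equation*}
By \eqref{eq:eta} the right hand side tends to $u-\phi$ in the two senses stated. Since $\log[z,\zeta]$ is upper semicontinuous on the compact space $\sph\times\sph$, the upper limit of its maximum is at most $\max(u-\phi)=0$. Together with \eqref{eq:equiv} this proves (i).

For (ii), recall that $B_Y(x,x)^{1/2}$ and $P_Y(x)$ are the maxima of $|q(x)|$ and $|\omega_Y(x)q(x)|$ over the $q\in\pol_m$ with $\|\omega_Yq\|_\calh\leq1$. Moreover $\frac1p\log|\omega_Y|\to U$ in $L^1_{loc}$. The lower bounds then follow from (F1) and (i), by taking $q$ proportional to $g_p/\omega_Y$. Conversely, if $\|\omega_Yq_p\|_\calh\leq1$, then $\frac1p\log|q_p|\leq\phi-\frac1p\log|\omega_Y|$. By the sub-mean value inequality the functions $\frac1p\log|q_p|$ are locally uniformly bounded above. Each of their limits $v$ satisfies $v+U\leq\phi$, so that $v\leq w$. The upper bounds now follow from (F1).
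\end{proof}

\subsection{Stability}
Lemma~\ref{lem:power} describes $B_Y$ on the diagonal, but the Lagrange functions depend on its values off the diagonal. The link between the two is a convexity property, which holds for arbitrary points. It is valid also for $a<1$, where the kernel itself may change sign.

\begin{lemma}\label{lem:convex}
Assume that $m=p-|Y|$ is even and positive. Then for every $y\in\R$ the function $B_Y(\cdot,y)$ is nonnegative on $\R$, and $B_Y(\cdot,y)^{1/m}$ is convex.
\end{lemma}
\begin{proof}
Let $n:=|Y|+1$, so that $m=p-n+1$. For $\xi,\zeta\in\R^n$ we have
\begin{equation}\label{eq:unitary}
\det\big((1+\xi_i\zeta_j)^p\big)_{i,j=1}^n=c\prod_{i<j}(\xi_j-\xi_i)(\zeta_j-\zeta_i)\int\det\big(I+\diag(\xi)\,T\diag(\zeta)\,T^*\big)^m\,dT,
\end{equation}
where $dT$ is the Haar probability measure on the unitary group of order $n$ and $c:=\prod_{i=0}^{n-1}\binom pi$. This is a formula of Gross and Richards \cite{Gross1989}, and it can be checked with standard identities for the Schur functions $s_\lambda$ (see \cite{Macdonald1995}). By the Cauchy--Binet formula, the left hand side divided by the product over $i<j$ is $\sum_\lambda\prod_i\binom p{\lambda_i+n-i}s_\lambda(\xi)s_\lambda(\zeta)$. By the dual Cauchy identity and Schur orthogonality, the integral is $\sum_\lambda\frac{s_{\lambda'}(1^m)}{s_\lambda(1^n)}s_\lambda(\xi)s_\lambda(\zeta)$. The coefficients agree, because the hook content formula gives
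\begin{equation*}
\frac{s_{\lambda'}(1^m)}{s_\lambda(1^n)}=\prod_{(i,j)\in\lambda}\frac{m+i-j}{n-i+j}=\frac1c\prod_{i=1}^n\binom p{\lambda_i+n-i}.
\end{equation*}

We apply \eqref{eq:unitary} with $\xi=(Y,x)$ and $\zeta=(Y,y)/a$. By \eqref{eq:residual}, $B_Y(x,y)$ is the integral in \eqref{eq:unitary} times a positive constant independent of $x$ and $y$. The determinant under the integral is real, since $\det(I+AB)=\det(I+BA)=\overline{\det(I+AB)}$ for Hermitian $A,B$. It is affine in $x$, since $x$ occurs only in the last row. As $m$ is even, $B_Y(x,y)^{1/m}$ is thus a constant times the $L_m(dT)$ norm of a function which depends affinely on $x$.
\end{proof}

We use a very weak notion of stability. Let $\Omega_\eps$ be the closed $\eps$-neighborhood of $\Omega$ in $\C$.

\begin{definition}[Weak stability]
A sequence $X_p$ is weakly stable if for each $\eps>0$ there is $C_\eps$ such that $\|I_{X_p}f\|_\Omega\leq C_\eps e^{\eps p}\|f\|_{\Omega_\eps}$ for all $p$ and all entire functions $f$.
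\end{definition}

This clearly holds if $\Lambda_{X_p}\leq e^{o(p)}$. It also holds if $\|I_{X_p}f\|_\Omega$ is bounded for each $f$ analytic on $\Omega$, by the uniform boundedness principle in the space of functions that are continuous on $\Omega_\eps$ and holomorphic in its interior. The next proposition is the central step of the paper.

\begin{proposition}\label{prop:rigid}
Let $X_p$ be weakly stable, with $h_{X_p}\to0$ and with distribution $\nu$ of mass $t<1$. Then there is $s\leq0$ such that $u=s$ on $\Omega$, $u=u_s$ on $\C$, and $\nu=\mu_s|_\Omega$. In particular $t=\tau(s)\geq\kappa(a)$.
\end{proposition}
\begin{proof}
Fix $y\in\Omega$. We choose $x_p',x_p''\in X_p$ tending to $y$, equal or distinct in such a way that $m=p-|Y|$ is even for $Y:=X_p\setminus\{x_p',x_p''\}$. The sets $Y$ have distribution $\nu$, and $m/p\to1-t$. Let
\begin{equation*}
q_p:=\frac{B_Y(\cdot,x_p')}{B_Y(x_p',x_p')^{1/2}},\qquad r_p:=\omega_Yq_p,\qquad\text{so that }\|r_p\|_\calh=1 .
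\end{equation*}

\emph{Step 1: passage to the limit.}
By the Cauchy--Schwarz inequality, $B_Y(x,x)^{1/(2m)}$ is the supremum over $y'\in\R$ of the functions $(B_Y(x,y')/B_Y(y',y')^{1/2})^{1/m}$. It is therefore convex in $x$ by Lemma~\ref{lem:convex}. By Lemma~\ref{lem:power} these convex functions are locally uniformly bounded, and each of their locally uniform limits has the same maximum on every interval as
\begin{equation*}
F:=e^{w/(1-t)}.
\end{equation*}
An upper semicontinuous function on $\R$ is determined by its maxima on intervals. Hence $B_Y(x,x)^{1/(2m)}\to F(x)$ locally uniformly on $\R$. The function $F$ is convex, positive, and independent of $y$.

The convex functions $q_p^{1/m}$ lie between $0$ and $B_Y(x,x)^{1/(2m)}$, and they attain the upper bound at $x_p'$. Along a subsequence they converge locally uniformly on $\R$ to a convex function $F_y$ with
\begin{equation}\label{eq:touch}
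0\leq F_y\leq F,\qquad F_y(y)=F(y)>0 .
\end{equation}
As in the proof of Lemma~\ref{lem:power}, the functions $\frac1p\log|q_p|$ are locally uniformly bounded above on $\C$. They do not tend to $-\infty$ at $x_p'$, so we may assume that they converge in $L^1_{loc}$. By (F1) their limit has the same maxima on intervals as $(1-t)\log F_y$, so the two agree on $\R$. We conclude that $\frac1p\log|r_p|$ converges in $L^1_{loc}$ to a subharmonic function $v$ with
\begin{equation}\label{eq:v}
v=U+(1-t)\log F_y\quad\text{on }\R,\qquad v(y)=u(y).
\end{equation}

\emph{Step 2: $v$ attains its maximum over $\Omega$ at $y$.}
The polynomial $r_p$ is a multiple of $R_Y(\cdot,x_p')$, so it lies in the span of $k(\cdot,x)$, $x\in X_p$. The entire function
\begin{equation*}
f_p(z):=r_p(z)\exp\big(-p(z-x_p')(z-x_p'')\big)
\end{equation*}
agrees with $r_p$ on $X_p$, and therefore $I_{X_p}f_p=r_p$. Weak stability and (F1) give
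\begin{equation*}
\max_\Omega v\leq\eps+\max_{z\in\Omega_\eps}\big(v(z)-\operatorname{Re}(z-y)^2\big).
\end{equation*}
Letting $\eps\to0$ we find $\max_\Omega v\leq\max_{x\in\Omega}(v(x)-(x-y)^2)$. The left hand side is finite because $\Omega$ is not polar, so the maximum on the right can only be attained at $x=y$. Thus $u(y)=v(y)=\max_\Omega v$ is finite, and \eqref{eq:v} yields
\begin{equation}\label{eq:onesided}
u(x)-u(y)\leq(1-t)\log\frac{F(x)}{F_y(x)}\qquad\text{for all $x\in\Omega$ with $F_y(x)>0$.}
\end{equation}

\emph{Step 3: $u$ is constant on $\Omega$.}
On $[-2,2]$ the convex functions $F$ and $F_y$ take values between $0$ and $\max_{[-2,2]}F$. They are therefore Lipschitz on $\Omega$, with a constant independent of $y$. By \eqref{eq:touch} and \eqref{eq:onesided}, $u(x)-u(y)\leq C|x-y|$ for all sufficiently close $x,y\in\Omega$. Hence $u$ is Lipschitz on $\Omega$.

Let $y$ be an interior point at which both $u|_\Omega$ and $F$ are differentiable. By \eqref{eq:touch} a supporting line of $F_y$ at $y$ also supports $F$, so it is the tangent of $F$. It follows that $F(x)-F_y(x)=o(|x-y|)$. Then \eqref{eq:onesided}, used on both sides of $y$, gives $u'(y)=0$. This holds for almost every $y$, so $u$ equals a constant $s$ on $\Omega$, and $s=u(0)\leq\phi(0)=0$.

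\emph{Step 4: identification of $u$.}
By \eqref{eq:obstacle} we have $u\leq u_s$. The restriction of $u-\phi$ to $\Omega\cup\calc$ is continuous, so $u-\phi$ is continuous on $\sph$ by (F2). The function $u_s-u$ is thus upper semicontinuous. It is nonpositive on $\Omega\cup\calc$, and subharmonic on the complement by \eqref{eq:eta}. The maximum principle gives $u=u_s$, and so $\mu_s=\nu+\eta$. Since $\calc\cap\Omega\subset\{0\}$ and $\mu_s$ has no atoms, we get $\nu=\mu_s|_\Omega$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\Omega=[-1,1]$, $a>0$, and let $\kappa(a)$ be given by \eqref{eq:kappa}. For each $\eps>0$ there is $\delta>0$ such that the following holds for $p\geq1/\delta$.
\begin{enumerate}[(i)]
\item If $(\kappa(a)+\eps)p\leq N\leq p+1$, there is a set $X$ of $N$ points with $\Lambda_X\leq N$ which satisfies \eqref{eq:error}. On these sets the interpolants converge uniformly as $p\to\infty$ for each $f\in C^1(\Omega)$, and geometrically for each analytic $f$.
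\item If $N\leq(\kappa(a)-\eps)p$, every set $X$ of $N$ points with $h_X\leq\delta$ satisfies $\Lambda_X\geq e^{\delta p}$.
\end{enumerate}
Moreover, for every sequence $X_p$ with $|X_p|\leq(\kappa(a)-\eps)p$ there is $f\in C^\infty(\Omega)$ such that $I_{X_p}f$ does not converge uniformly to $f$. If $h_{X_p}\to0$, there is even an analytic $f$ with $\sup_p\|I_{X_p}f\|_\Omega=\infty$.
\end{theorem}
\begin{proof}
Point (i) follows from Theorems~\ref{thm:fekete} and \ref{thm:kappa}, since $E_n(f)=o(1/n)$ for $f\in C^1(\Omega)$ and $E_n(f)$ decays geometrically for analytic $f$.

No sequence with $|X_p|\leq(\kappa(a)-\eps)p$ and $h_{X_p}\to0$ is weakly stable. Otherwise a subsequence would have a distribution of mass less than $\kappa(a)$, contrary to Proposition~\ref{prop:rigid}. This gives the analytic function of the last statement. It also gives (ii), because if no $\delta$ worked we would obtain such a sequence with $\Lambda_{X_p}\leq e^{o(p)}$. Finally, if $h_{X_p}\not\to0$, infinitely many $X_p$ miss a fixed interval. A nonzero smooth function supported there has zero interpolant on all these sets.
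\end{proof}

\begin{remark}
The stability theorem in Section 4.2 of \cite{Elefante2022} bounds $\Lambda_X$ by the polynomial Lebesgue constant of any $\pol_p$-unisolvent set containing $X$. This is incompatible with point (ii), and in fact it fails already for one point. If $X=\{1/2\}$, then $(I_X1)(1)=\big(\frac{a+1/2}{a+1/4}\big)^p$. However, when $3$ divides $p$, the set $X$ is contained in $\{\cos(j\pi/p)\}_{j=0}^p$, which has polynomial Lebesgue constant $O(\log p)$. We make no use of that statement.
\end{remark}

\subsection{Characterization of the convergent points}
For $s<0$ we write $\nu_s:=\mu_s|_\Omega$ and $\calc_s:=\{z\in\sph:(u_s-\phi)(z)=0\}$. Since $V\leq\phi+C$ and $\phi\geq0$, there is $c_s>0$ with $s+c_sV\leq\phi$. Hence
\begin{equation}\label{eq:growth}
s+c_sV\leq u_s\leq s+V .
\end{equation}
In particular $u_s=s$ on $\Omega$, and the closed set $\calc_s$ is disjoint from $\Omega$. By \eqref{eq:carrier} the measure $\mu_s$ is supported on $\Omega\cup\calc_s$, so $u_s-\phi$ is continuous by (F2). Furthermore $\nu_s$ has support equal to $\Omega$, because by \eqref{eq:growth} and the minimum principle $u_s$ is not harmonic near any point of $\Omega$.

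We recall an inequality of de la Vall\'ee Poussin: if $v_1\leq v_2$ are continuous and subharmonic on an open set, then
\begin{equation}\label{eq:dlvp}
\Delta v_1\leq\Delta v_2\qquad\text{on }\{v_1=v_2\}.
\end{equation}
Indeed, $\max(v_1+\eps,v_2)$ equals $v_1+\eps$ near this set and tends uniformly to $v_2$ as $\eps\to0$.

\begin{lemma}\label{lem:unique}
Let $s<0$ with $\tau(s)<1$, let $\nu$ be a positive measure on $\Omega$ of mass $\tau(s)$, and let $u$ be the associated function. Then the three conditions $\nu=\nu_s$, $u=u_s$, and $\max_\Omega u\leq s$ are equivalent. Moreover, $\tau$ takes each value in $(\kappa(a),1)$ exactly once.
\end{lemma}
\begin{proof}
If $\nu=\nu_s$, then $u_s$ is the sum of $U$ and of a subharmonic function, so $u\geq u_s$. The difference $u-u_s$ is upper semicontinuous on $\sph$, subharmonic off $\calc_s$, and nonpositive on $\calc_s\neq\emptyset$. Thus $u=u_s$, which in turn implies $\max_\Omega u\leq s$.

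If $\max_\Omega u\leq s$, then $u\leq u_s\leq\phi$. Hence $\calc\subset\calc_s$ is disjoint from $\Omega$, and $u=u_s$ on $\calc$. By \eqref{eq:dlvp} we have $\eta\leq\mu_s-\nu_s$, and these two measures are equal since they have the same mass. So $u_s-u$ is harmonic and nonnegative on the connected set $\sph\setminus\Omega$, and it vanishes on $\calc\neq\emptyset$. It follows that $u=u_s$ and $\nu=\nu_s$.

By Proposition~\ref{prop:count} each value in $(\kappa(a),1)$ is attained, and only at negative arguments. If it were attained at $s'<s$, the first part applied to $\nu=\nu_{s'}$ would give $u_{s'}=u=u_s$, which is false on $\Omega$.
\end{proof}

\begin{theorem}\label{thm:kw}
Let $|X_p|/p\to t\in(\kappa(a),1)$, and let $s<0$ be the solution of $\tau(s)=t$. Then $\liminf\|P_{X_p}\|_\Omega^{1/p}\geq e^s$, and the following are equivalent.
\begin{enumerate}[(i)]
\item $h_{X_p}\to0$, and $I_{X_p}f\to f$ uniformly for every $f$ analytic on $[-1,1]$.
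\item The sequence $X_p$ has distribution $\nu_s$.
\item $\|P_{X_p}\|_\Omega^{1/p}\to e^s$.
\end{enumerate}
When they hold, the convergence in (i) is geometric. They are satisfied by Fekete points and by $P$-greedy points.
\end{theorem}
\begin{proof}
By \eqref{eq:count} and Lemma~\ref{lem:unique} we have $\lambda_j^{1/(2p)}\to e^s$ whenever $j/p\to t$. Lemma~\ref{lem:widths}, with $r=\lceil\sqrt p\,\rceil$ in its last point, then gives the lower bound and shows that Fekete and $P$-greedy points satisfy (iii).

Consider any subsequence that has a distribution $\nu$. Along it $\|P_{X_p}\|_\Omega^{1/p}\to\exp(\max_\Omega u)$ by Lemma~\ref{lem:power}, so (ii) and (iii) are equivalent by Lemma~\ref{lem:unique}. If (i) holds, the sequence is weakly stable, and Proposition~\ref{prop:rigid} gives $\nu=\nu_s$. Thus (i) implies (ii).

Assume now (ii), so that $u=u_s$ and (iii) holds. We have $h_{X_p}\to0$ since $\nu_s$ has full support. Given an analytic $f$, choose $r>0$ so small that $f$ is holomorphic on and inside the ellipse $\Gamma:=\{V=r\}$, and that $\Gamma\cap\calc_s=\emptyset$. By (F1) and \eqref{eq:growth}, the polynomials of Lemma~\ref{lem:power} for $Y=X_p$ satisfy
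\begin{equation*}
\|g_p\|_\Omega\leq e^{ps+o(p)},\qquad\min_\Gamma|g_p|\geq e^{p(s+c_sr)-o(p)} .
\end{equation*}
As in Hermite's formula, we define $f_p\in\pol_p$ by
\begin{equation*}
f_p(x):=\frac1{2\pi i}\oint_\Gamma\frac{g_p(z)-g_p(x)}{z-x}\,\frac{f(z)}{g_p(z)}\,dz,\qquad\text{so that}\qquad(f-f_p)(x)=\frac{g_p(x)}{2\pi i}\oint_\Gamma\frac{f(z)\,dz}{g_p(z)(z-x)},\quad x\in\Omega.
\end{equation*}
Then $f_p=f$ on $X_p$ and $\|f-f_p\|_\Omega\leq e^{-pc_sr+o(p)}$.

For $z\in\Gamma$ and $x\in\C$ with $|x-z|\geq1/p$, the difference quotient of $g_p$ is bounded by $p\,(|g_p(z)|+\|g_p\|_\phi)e^{p\phi(x)}$. By the maximum principle and since $\phi$ is Lipschitz, the same bound holds up to a constant factor for $|x-z|<1/p$. Using \eqref{eq:equiv} we get $\|f_p\|_\calh\leq e^{o(p)}(1+e^{-p(s+c_sr)})$. Since $I_{X_p}f=I_{X_p}f_p$, we conclude that
\begin{equation*}
\|f-I_{X_p}f\|_\Omega\leq\|f-f_p\|_\Omega+\|P_{X_p}\|_\Omega\|f_p\|_\calh\leq e^{o(p)}\left(e^{ps}+e^{-pc_sr}\right).\qedhere
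\end{equation*}
\end{proof}

It remains to compare $\nu_s$ with the distribution that is optimal for polynomial interpolation.

\begin{corollary}\label{cor:cheb}
Let $X_p$ consist of $N_p\to\infty$ Chebyshev points, or of any points whose normalized counting measures tend to the arcsine distribution. If $\liminf p/N_p>1$, then $\liminf\Lambda_{X_p}^{1/p}>1$, and there is an analytic $f$ whose interpolants are unbounded.
\end{corollary}
\begin{proof}
It suffices to show that no subsequence is weakly stable. Otherwise, passing to a further subsequence, Proposition~\ref{prop:rigid} applies with $\nu$ equal to $t$ times the arcsine distribution, where $\kappa(a)\leq t<1$. We then have $U=tV-t\log2$ and $u=s\leq0$ on $\Omega$.

If $s=0$, Jensen's formula shows that the mean of $u$ over the circle $|z|=r$ is at least $\int_0^r\nu([-\varrho,\varrho])\,d\varrho/\varrho\geq2tr/\pi$ for small $r$. This contradicts $u\leq\phi=O(r^2)$.

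If $s<0$, let $D$ be the component of $\C\setminus\calc$ that contains $\Omega$. The function $w$ is harmonic on $D$, invariant under conjugation, and constant on $\Omega$. Its gradient thus vanishes on $\Omega$, and hence on all of $D$. By \eqref{eq:dlvp} we have $\eta\leq\Delta\phi$, so $\eta$ has a bounded density and $w\in C^1(\C)$. At a point $z\in\partial D\subset\calc$ the function $\phi-u$ has a minimum, and therefore $\nabla\phi=t\nabla V$. This means that
\begin{equation*}
\frac{|z|^2}{a+|z|^2}=\frac{tz}{\sqrt{z^2-1}},
\end{equation*}
which forces $z^2\in\R$. So $\partial D$ lies on the coordinate axes. Since $D$ meets the four open quadrants, it contains them. Then $\calc$ has zero area and $\eta=0$, which contradicts $t<1$.
\end{proof}

The corollary is consistent with the growth of the Lebesgue constants observed in \cite{Elefante2022}, since those experiments use $p\leq N+5$.

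\section{Conclusions and perspectives}\label{sec:conclusions}
We have determined how far interpolation with a polynomial kernel on $[-1,1]$ can be overparameterized. The degree may be any multiple of $N$ below $N/\kappa(a)$, which is about $(1+\pi a/2)N$ unless $a$ is small, and it may not be a larger multiple. Within this range the points have to be adapted to the degree. Among points that fill the interval, convergence for all analytic functions is equivalent to asymptotic minimality of the power function, so the $P$-greedy algorithm makes this adaptation automatically.

Three questions are not settled here. First, we do not treat the borderline case $N/p\to\kappa(a)$. Second, our bound on the Lebesgue constant below the transition is $N$, and it is natural to ask whether some points achieve $O(\log N)$. Third, for $d\geq2$ Theorem~\ref{thm:fekete} locates the transition for Fekete points but does not exclude that other points do better. Our argument for arbitrary points relies on Lemma~\ref{lem:convex}, for which we know no multivariate counterpart.

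\end{document}
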